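# What partial discretisation-expectation estimation identifies, with consequences for adaptive-to-model testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial discretisation-expectation estimation (PDEE) reduces a covariate $X$ in the presence of a continuous covariate $W$ by dichotomising $W$ and averaging over the thresholds. However, conditional independence need not survive dichotomisation. We ask what PDEE estimates when $X$ and $W$ are dependent, and answer in three parts. First, under positivity and continuity conditions, we determine its population target exactly. In a regression with an independent additive error whose mean involves every coordinate of $W$, the target is the central subspace of the *joint response* $(Y,W)$. It equals the partial central subspace if and only if $W$ depends on $X$ through that subspace alone. Under a rank condition, the version based on sliced inverse regression (SIR) has the same target as ordinary SIR with response $(Y,W)$. Second, we give null models, with arbitrarily weak dependence, in which the PDEE-based test of Zhu, Guo and Zhu has limiting size arbitrarily close to zero, and others in which it is arbitrarily close to one. Third, under standard regularity conditions, applying PDEE to residuals restores the nominal limiting size, and gives a consistent test when the residual kernel is exhaustive.

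## 1 Introduction

Suppose that a response $Y$ and covariates $(X,W)\in\mathbb R^{p_1+p_2}$ satisfy

$$Y=g(X,W)+\epsilon, \tag{1.1}$$

where $\epsilon$ is independent of $(X,W)$. Zhu, Guo and Zhu (2015), hereafter ZGZ, test the partially parametric single-index hypothesis

$$H_0:\quad g(x,w)=G(\beta^\top x,w,\theta)\quad\text{for some }(\beta,\theta), \tag{1.2}$$

with $G$ known. Following Stute and Zhu (2002) and Guo et al. (2016), they index a residual-marked empirical process by $(B_n^\top X,W)$. The matrix $B_n$ should reduce to the direction of $\beta$ under the null and acquire further columns under an alternative. Their Monte Carlo calibration relies on this reduction, because it uses only the first column of $B_n$.

The intended target of $B_n$ is the partial central subspace $\mathcal S^{(W)}_{Y|X}$ of Chiaromonte et al. (2002). This is the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W)$, where $P_{\mathcal S}$ is the orthogonal projection. ZGZ estimate it by the PDEE of Feng et al. (2013), which transfers to $W$ a device that Zhu et al. (2010) applied to $Y$. The two cases differ in an essential way. A conditional independence statement is preserved when $Y$ is replaced by a function of $Y$, but need not be preserved when the conditioning variable is coarsened.

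Some symptoms are known. Li et al. (2019) remark that the available methods for continuous $W$ tend to perform poorly when $X$ and $W$ are related, and turn to kernel smoothing. Sun et al. (2025) show that, for three mutually dependent normal variables, discretising the conditioning variable destroys conditional independence. These observations leave open which subspace PDEE does estimate.

We determine that subspace. In model (1.1), under continuity and positivity conditions and when $g$ involves every coordinate of $W$, it is

$$\mathcal S_{(Y,W)|X}=\mathcal S^{(W)}_{Y|X}+\mathcal S_{W|X}. \tag{1.3}$$

Here $\mathcal S_{U|X}$ is the ordinary central subspace for a response $U$. Hung et al. (2016) introduced this space for another purpose, called it the $W$-envelope, and proved the identity (1.3). Thus the covariate that was to be adjusted for is in effect treated as a second response.

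The proof rests on a factorisation lemma for binary conditioning variables. For one binary variable this is the classical weak transitivity property (see Birch, 1963). For strictly positive laws in which all variables are binary, a corresponding splitting result is due to Geiger and Heckerman (2016). We give a short polynomial proof that allows an arbitrary response. Its degree count resembles one used by Miklau and Suciu (2007) for product measures. The splitting can change with the threshold, and the remaining work is to pass from single thresholds to the continuous $W$.

Section 2 identifies the target of PDEE. Section 3 derives the consequences for ZGZ's test, and Section 4 gives a correction. Examples and a discussion follow in Sections 5 and 6. Conditions and proofs are collected in the Appendix.

## 2 The target of partial discretisation-expectation estimation

### 2.1 A short review of the method

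Let $X$ range over an open convex set $\mathcal X$, and $W$ over an open box $\mathcal W$, possibly unbounded. At the population level PDEE has three steps.

1. For $t\in\mathcal W$, form $W(t)=(I\{W_1\le t_1\},\dots,I\{W_{p_2}\le t_{p_2}\})$. Its $2^{p_2}$ values divide $\mathcal W$ into the *cells at* $t$.
2. Take a positive semi-definite matrix $M(t)$ whose column space is $\mathcal S^{(W(t))}_{Y|X}$.
3. Put $M=E\{M(\tilde W)\}$, assumed finite, where $\tilde W$ is an independent copy of $W$.

We write $\mathcal S^*=\operatorname{span}(M)$.

### 2.2 The identified subspace

For a law of $(Y,Z_1,\dots,Z_{p_2})$, call a set $K$ of coordinates *separating* if $(Y,Z_K)\perp\!\!\!\perp Z_{K^c}$. The full set is separating. If $K_1$ and $K_2$ are separating, then $(Y,Z_{K_1\cap K_2})$, $Z_{K_1\setminus K_2}$ and $Z_{K_1^c}$ are mutually independent. Hence there is a smallest separating set $J$. We call $J$, together with the law of $(Y,Z_J)$, the *core* of the law. It is what remains when all independent blocks not containing $Y$ are discarded.

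The first theorem needs no regression model. Condition A1 asks only for positive densities and continuous conditional laws.

**Theorem 2.1.** *Under Condition A1:*

(i) *a vector $v$ is orthogonal to $\mathcal S^*$ if and only if, for every $t$, the core of the law of $(Y,W(t))$ given $X=x$ is unchanged as $x$ moves within $\mathcal X$ in the direction $v$;*

(ii) $\mathcal S^{(W)}_{Y|X}\subseteq\mathcal S^*\subseteq\mathcal S_{(Y,W)|X}$.

So the population procedure loses no direction. The next theorem says which directions it adds.

**Theorem 2.2.** *Assume Condition A1.*

(i) *Let model (1.1) hold with $g$ continuous. Suppose that, for a dense set of $x$, the function $g(x,\cdot)$ depends on each coordinate of $w$. Then*
$$\mathcal S^*=\mathcal S_{(Y,W)|X}.$$

(ii) *Without assuming (1.1), suppose that $P(Y\le y,W_L\le t_L\mid X=x)$ is real analytic in $(x,t_L)$ for every $y\in(-\infty,\infty]$ and every set $L$ of coordinates. Let $J$ be the smallest set with $(Y,W_J)\perp\!\!\!\perp W_{J^c}\mid X$. Then*
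$$\mathcal S^*=\mathcal S_{(Y,W_J)|X}.$$

In (i), dependence on $w_j$ means only that $g(x,\cdot)$ takes different values at some two points that differ in coordinate $j$ alone. The error law is arbitrary. Part (ii) also covers discrete responses. Combining (i) with (1.3) gives the following criterion.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2(i), let $B$ be a basis of $\mathcal S^{(W)}_{Y|X}$. Then PDEE identifies the partial central subspace if and only if*

$$W\perp\!\!\!\perp X\mid B^\top X. \tag{2.1}$$

**Remark 2.1.** Under (2.1), the partial central subspace is the ordinary central subspace of $(Y,W)$. In this model, therefore, PDEE is correct exactly when the partial problem is already an ordinary multivariate-response problem.

### 2.3 The SIR-based version

In practice Step 2 is carried out by partial SIR, whose linearity condition may fail within cells. The resulting matrix needs a separate analysis. For a cell $C$, put

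$$\mu_C=E(X\mid W\in C),\qquad c(y,C)=E[(X-\mu_C)I\{Y\le y,\,W\in C\}].$$

Let $\Sigma=\operatorname{Cov}(X)$, and let $\Sigma_t=E\operatorname{Cov}\{X\mid W(t)\}$ be the pooled covariance. With $\tilde Y$ an independent copy of $Y$, define

$$\Lambda(t)=\sum_{C\text{ at }t}E\{c(\tilde Y,C)c(\tilde Y,C)^\top\},\qquad 
M^{\rm SIR}=E\{\Sigma_{\tilde W}^{-1}\Lambda(\tilde W)\Sigma_{\tilde W}^{-1}\}. \tag{2.2}$$

The response is discretised at all thresholds, as in Zhu et al. (2010). Giving the cells positive weights would not change the column space.

Condition A2 is mainly a rank condition: the laws of $Y$ given $W=w$ should locally span an infinite-dimensional space along each coordinate. That requirement is met, for example, if $(Y,W)$ is nondegenerate normal and no coefficient in the regression of $Y$ on $W$ is zero.

**Theorem 2.3.** *Under Condition A2,*

$$\operatorname{span}(M^{\rm SIR})=\Sigma^{-1}\operatorname{span}\big[\operatorname{Cov}\{E(X\mid Y,W)\}\big].$$

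The right-hand side is the SIR space of Li (1991) for the response $(Y,W)$. No linearity condition is required.

## 3 The adaptive-to-model test under dependent covariates

### 3.1 The test and its structural dimension

Let $(y_i,x_i,w_i)$, $1\le i\le n$, be a random sample. Let $M_n$ be (2.2) evaluated at the empirical law, omitting empty cells, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{p_1}$. ZGZ's ridge-type eigenvalue ratio estimate is

$$\hat q=\arg\min_{1\le j\le p_1-1}\frac{\hat\lambda_{j+1}^2+c_n}{\hat\lambda_j^2+c_n},\qquad c_n=\frac{\log n}{n}.$$

The matrix $B_n$ holds the leading $\hat q$ eigenvectors, and $B_{1n}$ is the first of them. Signs are fixed by any rule under which an eigenvector converges when its limiting eigenvalue is simple.

Let $\vartheta_n=(\beta_n,\theta_n)$ be the least squares estimate, $\hat r_i$ the residuals, and $\hat m_i$ the gradient of $G(\beta^\top x_i,w_i,\theta)$ in $(\beta,\theta)$ at $\vartheta_n$. The test statistic is

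$$T_n=\frac1n\sum_{i=1}^nV_n^2(B_n^\top x_i,w_i),\qquad V_n(z)=n^{-1/2}\sum_{i=1}^n\hat r_iI\{(B_n^\top x_i,w_i)\le z\}.$$

Its Monte Carlo counterpart is

$$\tilde T_n=\frac1n\sum_{i=1}^n\Delta_n^2(B_{1n}^\top x_i,w_i),\qquad \Delta_n(z)=n^{-1/2}\sum_{i=1}^nU_i\hat r_i\hat h_i(z).$$

Here the $U_i$ are independent $N(0,1)$ variables, and the $\hat h_i(z)$ are the residuals from regressing $I\{(B_{1n}^\top x_i,w_i)\le z\}$ on $\hat m_i$. The test rejects when $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $\tilde T_n$.

We study the following models, with $p_2=1$ and $p_1=k+1\ge3$. Let $W,\epsilon,\xi_1,\dots,\xi_{k+1}$ be independent $N(0,1)$ variables, and let $H_j$ be the orthonormal Hermite polynomials. Put

$$Y=X_1+W+\epsilon,\qquad 
X_j=\begin{cases}\xi_j+\tau_jH_{j-1}(W),&2\le j\le k,\\ \xi_j,&j=1,\ k+1.\end{cases} \tag{3.1}$$

For every $\tau=(\tau_2,\dots,\tau_k)$, the partial central subspace is spanned by the first coordinate vector $e_1$. When $k=2$, all variables are jointly normal.

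**Theorem 3.1.** *In model (3.1) with every $\tau_j\ne0$, we have $\operatorname{span}(M^{\rm SIR})=\operatorname{span}(e_1,\dots,e_k)$ and $P(\hat q=k)\to1$.*

A single scalar $W$ can therefore create any number of spurious directions. Any conditions that guarantee $P(\hat q=1)\to1$ under $H_0$ must exclude these designs, including the normal one.

### 3.2 Limiting size

Let $\Pi$ be the projection in $L^2(P_{X,W})$ onto the span of the coordinates of the gradient at the true parameter. For $B$ with orthonormal columns, let $F_B$ be the law of $(B^\top X,W)$, and set

$$h_{B,z}=(\mathrm{Id}-\Pi)I\{(B^\top X,W)\le z\},\qquad Q(B)=\sigma^2\int\mathbb G(h_{B,z})^2\,dF_B(z).$$

Here $\sigma^2=E\epsilon^2$, and $\mathbb G$ is the centred Gaussian process with covariance $E\{\mathbb G(h)\mathbb G(h')\}=E(hh')$. Let $\kappa_\alpha(B)$ be the $(1-\alpha)$-quantile of $Q(B)$. The next lemma follows the lines of Stute (1997).

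**Lemma 3.1.** *Assume $H_0$ and Condition A3. Let the test use any data-dependent $B_n$ with orthonormal columns that converges in probability to a fixed $B$, whose first column is $B_1$. Then its rejection probability converges to $P\{Q(B)>\kappa_\alpha(B_1)\}$. This equals $\alpha$ if $B=B_1$.*

Model (3.1) satisfies the null hypothesis for each polynomial family

$$G_D(u,w,\theta)=u+\sum_{i+j\le D,\ (i,j)\ne(1,0)}\theta_{ij}u^iw^j,\qquad D\ge1.$$

The case $D=1$ is the linear model. We take a compact parameter set with the true value in its interior.

**Theorem 3.2.** *Fix $\alpha,\eta\in(0,1)$ and consider model (3.1).*

(i) *For the linear null $G_1$ and every sufficiently large $k$, there are arbitrarily small $\tau$ for which the limiting rejection probability is less than $\eta$.*

(ii) *For $k=2$ there is a degree $D$ such that, for the null $G_D$ and all sufficiently small $\tau_2\ne0$, the limiting rejection probability exceeds $1-\eta$.*

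**Remark 3.1.** These limits hold for fixed $\tau$ as $n\to\infty$. Very weak dependence may need a very large sample before it affects $\hat q$.

## 4 A residual-based test procedure

Under the null, the error is independent of $(X,W)$, and this independence does survive dichotomisation. That suggests applying PDEE to residuals. The use of a residual-based matrix that vanishes under the null is borrowed from Li et al. (2023).

*Step 1.* Compute $M_n$ with $\hat r_i$ in place of $y_i$, and call the result $M_n^{\rm res}$.

*Step 2.* Form the span of $\beta_n$ and of the eigenvectors of $M_n^{\rm res}$ with eigenvalues above $n^{-1/4}$. Let $B_n$ be an orthonormal basis of it whose first column is $\beta_n/|\beta_n|$.

*Step 3.* Carry out the test of Section 3.1 with this $B_n$.

Let $(\beta_0,\theta_0)$ be the limit of $\vartheta_n$, and put $r=Y-G(\beta_0^\top X,W,\theta_0)$. Let $M^{\rm res}$ be (2.2) with response $r$, and let $\mathcal R=\operatorname{span}(M^{\rm res})$.

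**Theorem 4.1.** *Assume Condition A3.*

(i) *Under $H_0$, $P(B_n=\beta_n/|\beta_n|)\to1$, and the rejection probability tends to $\alpha$.*

(ii) *Consider a fixed alternative (1.1) with $P\{E(r\mid X,W)\neq0\}>0$. If $r\perp\!\!\!\perp X\mid(P_{\mathcal R}X,W(t))$ for every $t$, then the rejection probability tends to one.*

**Remark 4.1.** Neither part needs (2.1). The assumption in (ii) is the exhaustiveness built into Step 2 of Section 2.1, applied to $r$. It is a real restriction, because SIR can miss symmetric departures.

## 5 Examples

*Example 1 (normal models).* Let $(Y,X,W)$ be nondegenerate normal, with $Y=\beta^\top X+\theta^\top W+\epsilon$ and $E(W_j\mid X)=a_j^\top X$. Theorem 2.2(ii) gives

$$\mathcal S^*=\operatorname{span}\{\beta,\ a_j:j\in J\}.$$

Here $J$ consists of the coordinates joined to $Y$ by a path of nonzero entries of $\operatorname{Cov}\{(Y,W)\mid X\}$. A coordinate with $\theta_j=0$ can thus contribute a direction.

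*Example 2 (finer slices do not help).* Take (3.1) with every $\tau_j\ne0$, and any interval $C$ of positive length with a finite endpoint. By deconvolution, the law of $Y$ given $X=x$ and $W\in C$ determines the conditional law of $x_1+W$. The endpoint of its support determines $x_1$. The conditional log-density of $W$ on $C$ is a fixed function plus $\sum_j\tau_jx_jH_{j-1}(w)$ plus a constant, so it determines $x_2,\dots,x_k$. Hence every partition of the line into two or more such intervals has partial central subspace $\operatorname{span}(e_1,\dots,e_k)$.

*Example 3 (analyticity cannot be weakened to smoothness).* Let $h\not\equiv0$ be smooth and supported in $(0,1)$, with $|h|<1/2$ and $\int h=0$. For binary $Y$ and $\mathcal W=(0,2)$, put

$$P(Y=1\mid x,w)=\tfrac12+h(w),\qquad f(w\mid x)=\tfrac12+\sin(x_1)h(w-1).$$

For $t\le1$, the law of $(Y,W(t))$ given $X=x$ is free of $x$. For $t>1$, $Y$ is a fair coin on both cells. Thus $\mathcal S^*=\{0\}$, although $J=\{1\}$ and $\mathcal S_{(Y,W)|X}=\operatorname{span}(e_1)$.

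## 6 Discussions

An estimate $\hat q>1$ from PDEE is not by itself evidence against a single-index model. ZGZ obtain $\hat q=2$ for the Boston housing data, with the crime rate as $W$. Corollary 2.1 predicts a second direction under a single-index model too, provided that crime affects prices and depends on $X$ through another direction. We have not reanalysed those data.

The results here concern population targets and limits, and no simulations are reported. Theorems 2.3, 3.1 and 3.2 are proved for the kernel (2.2), and not for a fixed finite slicing of $Y$. The procedure of Section 4 corrects the test, but it is not an estimator of the partial central subspace.

## Appendix

### Conditions

**A1.** $X$ has a density that is positive on $\mathcal X$ and zero elsewhere. Given $X=x$, $W$ has a density $f(w\mid x)$ on $\mathcal W$, positive and continuous on $\mathcal X\times\mathcal W$. The law $P_{x,w}$ of $Y$ given $(X,W)=(x,w)$ is weakly continuous in $(x,w)$.

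**A2.** $E|X|^2<\infty$, $E\operatorname{Cov}(X\mid W)$ is positive definite, and $W$ has a positive density on $\mathcal W$. The law $P_w$ of $Y$ given $W=w$ is weakly continuous in $w$. For every $j$ and $N$, every open box in $\mathcal W$ contains $N$ points that differ only in coordinate $j$ and whose laws $P_w$ are linearly independent.

**A3.**

- $(X,W)$ has a density that is positive on $\mathcal X\times\mathcal W$ and zero elsewhere. The error has mean zero and a bounded density. Both $X$ and $r$ have finite fourth moments.
- $\vartheta_n-\vartheta_0=O_p(n^{-1/2})$, where $\vartheta_0=(\beta_0,\theta_0)$ and $\beta_0\ne0$.
- Near $\vartheta_0$, the function $G(\beta^\top x,w,\theta)$ is continuously differentiable in $(\beta,\theta)$, with gradient bounded by $\bar m(x,w)$, where $E\bar m^4<\infty$. The gradient $m$ at $\vartheta_0$ has $E(mm^\top)$ nonsingular.
- Under $H_0$, $\vartheta_0$ is the true value and $\sqrt n(\vartheta_n-\vartheta_0)=\{E(mm^\top)\}^{-1}n^{-1/2}\sum_im_i\epsilon_i+o_p(1)$.

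### Preliminaries

Write $\nu_x$ for the law of $(Y,W)$ given $X=x$, and $\mathcal L_x$ for conditional laws under $\nu_x$. Under A1, Scheffé's lemma shows that $\nu_x$ and each $\mathcal L_x(Y\mid W\in C)$ are weakly continuous in $x$. Probabilities of the form $\nu_x\{Y\in A,W(t)=b\}$ are continuous in $t$.

Call $v$ *inert* for a continuous map $\Phi$ on $\mathcal X$ if $\Phi(x')=\Phi(x)$ whenever $x,x'\in\mathcal X$ and $x'-x\in\mathbb Rv$. Inert vectors form a subspace, because a segment in direction $v_1+v_2$ can be followed inside $\mathcal X$ by short steps in directions $v_1$ and $v_2$. By continuity and positivity of the density, $\Phi(X)$ is almost surely a function of $P_{\mathcal S}X$ exactly when every vector of $\mathcal S^\perp$ is inert.

It follows that each central or partial central subspace in Section 2.2 exists. It is the orthogonal complement of the vectors inert for the corresponding conditional laws.

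**Lemma A.1.** *Let $P$ and $P'$ be laws of $(Y,Z)$ that give positive probability to every value of $Z\in\{0,1\}^d$. They have the same core if and only if they give the same conditional law of $Y$ given $Z_L=z_L$, for every $L\subseteq\{1,\dots,d\}$ and every $z_L$.*

*Proof.* If $J$ is separating, the law of $Y$ given $Z_L$ equals its law given $Z_{L\cap J}$. So the core determines all these conditional laws.

For the converse, take a pair of variables $(s_{j0},s_{j1})$ for each $j$. For a Borel set $A$, define

$$F_A=E_P\Big[I\{Y\in A\}\prod_js_{j,Z_j}\Big],\qquad F=F_{\mathbb R},$$

and define $F'_A,F'$ from $P'$ in the same way. When the $j$th pair is $(1,0)$, $(0,1)$ or $(1,1)$, the $j$th factor is $I\{Z_j=0\}$, $I\{Z_j=1\}$ or $1$. By hypothesis, $F_AF'-F'_AF$ therefore vanishes whenever every pair takes one of these three values.

This polynomial is a quadratic form in each pair, and a binary quadratic form that vanishes at those three points is zero. Treating the pairs one at a time gives

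$$F_AF'=F_A'F\quad\text{identically}. \tag{A.1}$$

Now set $s_{j0}=1$ and write $s_j=s_{j1}$. By positivity, $F$ and $F'$ have degree exactly one in each $s_j$. Write $F=HU$ and $F'=HU'$, with $U,U'$ coprime in $\mathbb R[s_1,\dots,s_d]$, normalised so that $H(\mathbf 1)=U(\mathbf 1)=U'(\mathbf 1)=1$. Let $K$ index the variables occurring in $H$. Degrees add, so $U$ and $U'$ are free of $s_K$ and have degree one in each remaining variable.

By (A.1), $F_AU'=F_A'U$. Coprimality gives a polynomial $H_A$ with

$$F_A=H_AU,\qquad F'_A=H_AU'. \tag{A.2}$$

Since $F_A$ has degree at most one in each variable, $H_A$ involves only $s_K$. Setting $s_{K^c}=\mathbf 1$ shows that $H_A$ generates the probabilities of $\{Y\in A,Z_K=z_K\}$ under both laws. Setting $s_K=\mathbf 1$ and $A=\mathbb R$ shows that $U$ and $U'$ generate the two laws of $Z_{K^c}$.

Thus (A.2) says that $K$ is separating for both laws, and that $(Y,Z_K)$ has the same law under both. Each core is then the core of this common law. ∎

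### Proof of Theorem 2.1

(i) We have $v\perp\mathcal S^*$ if and only if $M(t)v=0$ for almost every $t$. By continuity in $t$, this is equivalent to

$$\mathcal L_x(Y\mid W\in C)=\mathcal L_{x'}(Y\mid W\in C) \tag{A.3}$$

for all cells at all $t$, whenever $x'-x\in\mathbb Rv$. Choose cells with $w_j\le t_j$ for $j\notin L$, and let these $t_j$ increase to the endpoints of $\mathcal W$. This extends (A.3) to conditioning on any subvector $W_L(t)$. Lemma A.1 now proves (i).

(ii) The second inclusion holds because $\nu_x$ determines the laws in (A.3). For the first, let $v\perp\mathcal S^*$ and fix $x,x'$ with $x'-x\in\mathbb Rv$.

Let $E_K$ be the set of $t$ at which $K$ is separating for $(Y,W(t))$ under both $\nu_x$ and $\nu_{x'}$, and $(Y,W_K(t))$ has the same law under both. These finitely many sets are closed in $\mathcal W$, and by (i) they cover it. Every nonempty open subset of $\mathcal W$ therefore contains an open box $O$ lying in a single $E_K$. For $t\in O$,

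$$\nu_x(Y\in A,W\le t)=\nu_x(Y\in A,W_K\le t_K)\,\nu_x(W_{K^c}\le t_{K^c}).$$

Inclusion–exclusion over the vertices of a closed cube $R\subset O$ yields

$$\mathcal L_x(Y\mid W\in R)=\mathcal L_x(Y\mid W_K\in R_K). \tag{A.4}$$

The same identity holds at $x'$, and the two right-hand sides agree by the definition of $E_K$. Shrinking $R$ to a point $w$ gives $P_{x,w}=P_{x',w}$. This holds for a dense set of $w$, and hence for all $w$. Thus $v\perp\mathcal S^{(W)}_{Y|X}$. ∎

### Proof of Theorem 2.2

(i) Let $v\perp\mathcal S^*$, let $x$ belong to the given dense set, and let $x'-x\in\mathbb Rv$. We show that $W$ has the same law under $\nu_x$ and $\nu_{x'}$. Theorem 2.1(ii) then gives $\nu_x=\nu_{x'}$, and continuity extends this to every $x$. That proves $v\perp\mathcal S_{(Y,W)|X}$, as required.

Suppose that the two laws of $W$ differ. Choose a minimal set $L$ for which the laws of $W_L$ differ. Their distribution functions are continuous, so they differ throughout some open box $O_L$.

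Let $t$ lie in the strip $O_L\times\mathcal W_{L^c}$ and in $E_K$. Under both laws,

$$P(W_L\le t_L)=P(W_{L\cap K}\le t_{L\cap K})\,P(W_{L\setminus K}\le t_{L\setminus K}).$$

The first factors agree because $t\in E_K$. If $L\cap K\ne\emptyset$, the second factors agree by minimality, which contradicts $t_L\in O_L$. Hence the strip is covered by those $E_K$ with $K\cap L=\emptyset$.

Let $O$ be an open box in the strip that lies in one such $E_K$. Shrink the cube in (A.4) to its centre $w$. By the Lebesgue differentiation theorem, for almost every $w\in O$,

$$g(x,w)+\epsilon\ \overset{d}{=}\ g(x,w_K,V)+\epsilon.$$

Here $V$ is independent of $\epsilon$ and has the law $\mathcal L_x(W_{K^c}\mid W_K=w_K)$, whose density is positive on all of $\mathcal W_{K^c}$.

The characteristic function of $\epsilon$ is nonzero near the origin. So that of $g(x,w_K,V)-g(x,w)$ equals one near the origin, and this variable is zero almost surely. By continuity, $g(x,w_K,\cdot)$ is constant on $\mathcal W_{K^c}$.

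Since $L\subseteq K^c$, the function $g(x,\cdot)$ is constant in $w_L$ at this value of $w_{L^c}$. Such values are dense in $\mathcal W_{L^c}$. Hence $g(x,\cdot)$ does not depend on $w_L$, a contradiction.

(ii) Fix $K$. The pairs $(x,t)$ at which $K$ is separating for $(Y,W(t))$ under $\nu_x$ form the common zero set of a family of analytic functions on the connected set $\mathcal X\times\mathcal W$. This zero set is either everything, or closed and nowhere dense. It is everything exactly when $(Y,W_K)\perp\!\!\!\perp W_{K^c}\mid X$.

Consequently $J$ is separating at every $(x,t)$, and it is the smallest separating set on a dense open set. If $v\perp\mathcal S^*$, Theorem 2.1(i) and continuity show that $v$ is inert for the law of $(Y,W_J(t))$ for every $t$. It is then inert for the law of $(Y,W_J)$. Conversely, that law determines every core, so a vector inert for it is orthogonal to $\mathcal S^*$. ∎

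### Proof of Theorem 2.3

We may assume $EX=0$. Note that $\Sigma_t\succeq E\operatorname{Cov}(X\mid W)$ and

$$\Sigma=\Sigma_t+\sum_{C\text{ at }t}P(W\in C)\mu_C\mu_C^\top. \tag{A.5}$$

Define $\nu(A,C)=P(Y\in A,W\in C)$ and $\rho(A,C)=E[XI\{Y\in A,W\in C\}]$.

Let $M^{\rm SIR}u=0$, and put $v_t=\Sigma_t^{-1}u$. For almost every $t$ and each cell $C$ at $t$, the function $y\mapsto v_t^\top c(y,C)$ vanishes $P_Y$-almost everywhere. It is the distribution function of a signed measure dominated by $P_Y$, so it vanishes everywhere. By continuity in $t$,

$$v_t^\top\rho(\cdot,C)=(v_t^\top\mu_C)\,\nu(\cdot,C)\quad\text{for all }t\text{ and all }C\text{ at }t. \tag{A.6}$$

Let $C(t)$ and $C'(t)$ be the cells given by two fixed binary labels that differ only in coordinate $j$. We claim that $v_t^\top\mu_{C(t)}=v_t^\top\mu_{C'(t)}$. If not, they differ for all $t$ in an open box $O$.

The union $\bar C=C(t)\cup C'(t)$ depends only on $t_{-j}$, the vector $t$ without its $j$th coordinate. Adding (A.6) for the two cells gives

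$$v_t^\top(\mu_{C(t)}-\mu_{C'(t)})\,\nu(\cdot,C(t))=v_t^\top\rho(\cdot,\bar C)-(v_t^\top\mu_{C'(t)})\,\nu(\cdot,\bar C).$$

So for $t\in O$, the measure $\nu(\cdot,C(t))$ lies in a space $\mathcal F(t_{-j})$ of dimension at most $p_1+1$, spanned by $\nu(\cdot,\bar C)$ and the coordinates of $\rho(\cdot,\bar C)$.

Take $N=2^{p_2-1}(p_1+1)+1$ points $w^1,\dots,w^N\in O$ as in A2, and equal small cubes $R_l$ centred at them. Each $\nu(\cdot,R_l)$ is a signed sum of the measures $\nu(\cdot,C(t))$ over the vertices $t$ of $R_l$. All these vertices share only $2^{p_2-1}$ values of $t_{-j}$. Hence the $N$ laws of $Y$ given $W\in R_l$ are linearly dependent.

Normalise the coefficients of the dependence to unit length, shrink the cubes, and pass to a convergent subsequence. The result is a nontrivial linear relation among $P_{w^1},\dots,P_{w^N}$. This contradicts A2 and proves the claim.

Any two cells at $t$ are joined by changes of one coordinate. So $v_t^\top\mu_C$ is the same for all of them, and equals $v_t^\top EX=0$. By (A.5), $v_t=v:=\Sigma^{-1}u$ for all $t$. Then (A.6) gives $E(v^\top X\mid Y,W)=0$.

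Conversely, suppose that $E(v^\top X\mid Y,W)=0$. Then $\Sigma_tv=\Sigma v$ and $v^\top c(y,C)=0$, so $M^{\rm SIR}\Sigma v=0$. Thus

$$\ker M^{\rm SIR}=\Sigma\ker\operatorname{Cov}\{E(X\mid Y,W)\},$$

and taking orthogonal complements completes the proof. ∎

### Proof of Theorem 3.1

We first show that

$$M_n\to M^{\rm SIR}\quad\text{in probability} \tag{A.7}$$

whenever $E|X|^2<\infty$ and $E\operatorname{Cov}(X\mid W)$ is positive definite. The sets $\{Y\le y,W\in C\}$ form a VC class, so the sample moments of $X$ of orders zero, one and two over them converge uniformly.

This handles all cells whose probability is bounded below. Small cells contribute uniformly little, because

$$|c(y,C)|\le2E(|X|I\{W\in C\}),\qquad P(W\in C)|\mu_C|^2\le E(|X|^2I\{W\in C\}),$$

and the same bounds hold in the sample. Thus the sample versions of $c$ and $\Sigma_t^{-1}$ converge uniformly. The law of large numbers for bounded V-statistics gives (A.7).

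In (3.1), $P_w=N(w,2)$. Distinct translates of a normal law are linearly independent, so A2 holds. The matrix $\Sigma$ is diagonal, and

$$E(X\mid Y,W)=\big((Y-W)/2,\ \tau_2H_1(W),\dots,\tau_kH_{k-1}(W),\ 0\big)^\top$$

has uncorrelated coordinates. For every $\tau$, Theorem 2.3 therefore gives

$$\operatorname{span}(M^{\rm SIR})=\operatorname{span}\{e_1,\ e_j:\tau_j\ne0\}. \tag{A.8}$$

If every $\tau_j\neq0$, the ratios defining $\hat q$ have positive limits for $j<k$, and limit zero for $j=k=p_1-1$. ∎

### Proof of Lemma 3.1

We use the following continuity property.

**Lemma A.2.** *Let $\mathbb Z_n,\mathbb Z$ be measurable centred Gaussian processes on a Euclidean space, with covariance kernels $\Gamma_n\to\Gamma$ uniformly. Let $\Gamma$ be bounded and continuous, and let probability measures $F_n$ converge weakly to $F$. Then $\int\mathbb Z_n^2\,dF_n\to\int\mathbb Z^2\,dF$ in distribution.*

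*Proof.* The $l$th cumulant is

$$2^{l-1}(l-1)!\int\Gamma_n(z_1,z_2)\cdots\Gamma_n(z_l,z_1)\,dF_n^{\otimes l},$$

which converges to its counterpart for $(\Gamma,F)$. The limit law has a finite moment generating function near zero, so its moments determine it. ∎

The sets $A_{B,z}=\{(B^\top x,w)\le z\}$, over all $B$ with at most $p_1$ columns and all $z$, form a VC class. Their indicators, multiplied by a fixed square-integrable function, form a Donsker class (van der Vaart, 1998, Chapter 19). The mean value theorem and A3 then give, uniformly over these sets,

$$n^{-1/2}\sum_i\hat r_iI_A(x_i,w_i)=n^{-1/2}\sum_i\epsilon_i(I_A-\Pi I_A)(x_i,w_i)+o_p(1).$$

Since $(X,W)$ has a density, $\sup_zP(A_{B',z}\triangle A_{B,z})\to0$ as $B'\to B$. Asymptotic equicontinuity shows that $V_n$ converges weakly, in the supremum norm, to $\sigma\mathbb G(h_{B,\cdot})$. This limit has bounded continuous paths. The empirical law of $(B_n^\top x_i,w_i)$ converges weakly to $F_B$ in probability. Hence $T_n\to Q(B)$ in distribution.

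Given the data, $\Delta_n$ is Gaussian with kernel $n^{-1}\sum_i\hat r_i^2\hat h_i(z)\hat h_i(z')$. By the uniform law of large numbers, this converges uniformly in probability to $\sigma^2E(h_{B_1,z}h_{B_1,z'})$. By Lemma A.2, the conditional law of $\tilde T_n$ converges in probability to the law of $Q(B_1)$.

Finally, $Q(B)$ is a weighted sum of independent $\chi_1^2$ variables. It is not zero, since $\Pi$ has finite rank, while the indicators with $z$ in the support of $F_B$ span an infinite-dimensional space. Its distribution function is thus continuous, and strictly increasing on $(0,\infty)$. The same holds for $Q(B_1)$, so the critical value converges to $\kappa_\alpha(B_1)$ and the lemma follows. ∎

### Proof of Theorem 3.2

In $G_D$, the true regression function $x_1+w$ determines the parameter: the linear terms in $x$ force $\beta=e_1$, and then $\theta$ is fixed. The gradient consists of the linearly independent functions $x_2,\dots,x_{k+1}$ and $x_1^iw^j$ with $i+j\le D$. All moments are finite. Hence A3 holds by the standard theory of nonlinear least squares on a compact parameter set (van der Vaart, 1998, Theorems 5.7 and 5.23).

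The law of $(Y,W)$ is free of $\tau$, $X$ is affine in $\tau$, and $\Sigma_t\succeq I$. So $M^{\rm SIR}$ is continuous in $\tau$. By (A.8), it is a positive multiple of $e_1e_1^\top$ at $\tau=0$.

Make $\tau_2,\dots,\tau_k$ nonzero one at a time, each sufficiently small. By (A.8) and continuity, each step adds one positive eigenvalue below the existing ones and keeps those distinct. There are thus arbitrarily small $\tau$ with $k$ simple positive eigenvalues. When $k=2$, all small $\tau_2\ne0$ have this property. For such $\tau$, Theorem 3.1 and (A.7) show that $B_n$ converges to a matrix $B_\tau$ with $k$ columns, so Lemma 3.1 applies.

Let $\tau\to0$ through such values, and pass to any subsequence along which $B_\tau\to B_0$. The first column of $B_0$ is $\pm e_1$. On the common probability space of (3.1), the gradients converge in $L^2$, and the indicators converge in $L^2$ uniformly in $z$. By Lemma A.2, the limiting rejection probability tends to

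$$P\{Q(B_0)>\kappa_\alpha(e_1)\},\quad\text{computed with }(X,W)\sim N(0,I). \tag{A.9}$$

The sign of $e_1$ is immaterial by symmetry.

(i) In (A.9), $(B_0^\top X,W)$ has $k+1$ independent coordinates. Therefore

$$EQ(B_0)\le\int P\{(B_0^\top X,W)\le z\}\,dF_{B_0}(z)=2^{-(k+1)}.$$

The positive number $\kappa_\alpha(e_1)$ does not depend on $k$, because $X_2,\dots,X_{k+1}$ are orthogonal to all functions of $(X_1,W)$. By Markov's inequality, (A.9) is at most $2^{-(k+1)}/\kappa_\alpha(e_1)$, which is less than $\eta$ for large $k$.

(ii) Here $B_0=(\pm e_1,\pm e_2)$, and again the signs are immaterial. Polynomials are dense in $L^2$ of a normal law. So, as $D\to\infty$, the projection $\Pi$ converges strongly to the projection $\Pi_\infty$ onto

$$\{a(X_1,W)+b_2X_2+b_3X_3:\ a\in L^2,\ b_2,b_3\in\mathbb R\}.$$

By dominated convergence, $Q(e_1)$ and $Q(B_0)$ converge in probability to the corresponding forms with $\Pi_\infty$ in place of $\Pi$.

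The first limit is zero, so $\kappa_\alpha(e_1)\to0$. The second is positive almost surely, because no indicator $I\{(X_1,X_2,W)\le z\}$ lies in the range of $\Pi_\infty$. Hence (A.9) tends to one. Choose $D$ so that it exceeds $1-\eta$, and then take $\tau_2$ small. ∎

### Proof of Theorem 4.1

By A3,

$$d_n:=\max_i|\hat r_i-r_i|=O_p(n^{-1/2})\max_i\bar m(x_i,w_i)=o_p(n^{-1/4}).$$

The indicators $I\{\hat r_i\le\hat r_j\}$ and $I\{r_i\le r_j\}$ differ only when $|r_i-r_j|\le2d_n$. The variable $r$ inherits a bounded density from $\epsilon$. So the fraction of such $i$ is $O_p(d_n+n^{-1/2})$, uniformly in $j$. By the Cauchy–Schwarz inequality, replacing the $\hat r_i$ by the $r_i$ changes each sample vector $c$ in (2.2) by $o_p(n^{-1/8})$, uniformly.

(i) Under $H_0$, $r=\epsilon$. With $\bar x_C$ the sample mean in $C$, the sample version of $c(y,C)$ equals

$$\frac1n\sum_i(x_i-\bar x_C)I\{w_i\in C\}\,[I\{\epsilon_i\le y\}-P(\epsilon\le y)].$$

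The averages obtained by replacing $x_i-\bar x_C$ with $x_i$, or with $1$, are centred and indexed by Donsker classes. They are therefore uniformly $O_p(n^{-1/2})$. Also $|\bar x_C|\le\max_i|x_i|=o_p(n^{1/4})$. So the display is uniformly $o_p(n^{-1/4})$.

The matrix $M_n^{\rm res}$ is quadratic in vectors that are uniformly $o_p(n^{-1/8})$, and hence $\|M_n^{\rm res}\|=o_p(n^{-1/4})$. With probability tending to one, Step 2 selects no eigenvector. Lemma 3.1 now applies with $B=B_1$.

(ii) By the first paragraph and (A.7), $M_n^{\rm res}\to M^{\rm res}$. Hence $(I-B_nB_n^\top)P_{\mathcal R}\to0$ in probability. Put

$$\delta(B)=\int\big[E\{rI_{A_{B,z}}(X,W)\}\big]^2\,dF_B(z).$$

Suppose that $\operatorname{span}(B)\supseteq\mathcal R$ and $\delta(B)=0$. The integrand is continuous, so it vanishes on the open set $B^\top\mathcal X\times\mathcal W$. Inclusion–exclusion over boxes in that set gives $E(r\mid B^\top X,W)=0$. By exhaustiveness,

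$$E\{r\mid X,W(t)\}=E\{r\mid B^\top X,W(t)\}=0\quad\text{for all }t.$$

This forces $E(r\mid X,W)=0$, contrary to assumption.

The continuous function $\delta$ is thus positive on the compact set of matrices with orthonormal columns whose span contains $\mathcal R$. So $\delta(B_n)$ is bounded away from zero in probability. The uniform law of large numbers gives $T_n/n-\delta(B_n)\to0$, and therefore $T_n\to\infty$.

The conditional mean of $\tilde T_n$ is at most $\sup_zn^{-1}\sum_i\hat r_i^2\hat h_i(z)^2=O_p(1)$. By Markov's inequality the critical value is $O_p(1)$, which completes the proof. ∎
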